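# Faster exact separation of rank-1 Chvátal-Gomory cuts from knapsack sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that, for a point in the linear relaxation of a binary knapsack set with $n$ variables, finds a maximally violated rank-1 Chvátal-Gomory cut in $O(n+\nu^{3/2}a_{MAX}^2)$ arithmetic operations. Here $\nu\le\min\{n,a_{MAX}\}$ is the number of distinct coefficients of the fractional variables, and $a_{MAX}$ is the largest of them. The best previous bound was $O(n^3a_{MAX}^2)$. The main idea is to share dynamic programming tables among nearby multipliers. We also prove that lowering the exponent of $a_{MAX}$ to $2-\delta$, at any polynomial cost in the input length, would solve weighted Max-$k$-SAT on $N$ variables in time $2^{(1-\delta/4)N}$, up to a polynomial factor, for every fixed $k$.

## 1 Introduction

Inequalities derived from a single knapsack row are a standard tool of mixed-integer programming, the best known being cover inequalities and their liftings [13]. The rank-1 Chvátal-Gomory (CG) cuts [8] of the row and the variable bounds form a rich family that includes every cover inequality. For general systems, separating CG cuts is NP-hard [9], and the usual exact approach is to solve an auxiliary integer program [10].

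For one knapsack row with $n$ variables and capacity $b$, pseudopolynomial algorithms exist. Park and Lee [18] decomposed the problem according to the multiplier of the row. This gives an $O(n^3b^3)$ method, as reported in [16], and underlies the heuristic of Lee [15]. Maggiorano, Gualandi, Avella and Mele [16] showed that it suffices to try the multipliers $p/a_i$, where $p$ is an integer and $a_i$ is the coefficient of a fractional variable. For each such multiplier, they obtain the best cut from a family of binary knapsack problems. Their bound of $O(n^3a_{MAX}^2)$ operations is, to our knowledge, the best available.

These methods treat the multipliers one at a time, which limits what a faster knapsack routine can contribute. Even with a table of only $O(a_{MAX})$ entries, the classical recursion spends $O(na_{MAX})$ operations on each multiplier. The general improvement in [19] saves a roughly doubly logarithmic factor, and the algorithms of [6, 12] take $\tilde O(n+a_{MAX}^2)$ time per call.

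**Our contribution.** In Section 2 we solve the subproblems jointly. After complementing variables, a violated cut rounds its coefficients up by less than two in total (Lemma 2). This lets nearby multipliers share a short table for the coefficients that are not close to an integer (Lemma 3). On average, few coefficients remain to be treated for each multiplier. The result is an exact algorithm with complexity $O(n+\nu^{3/2}a_{MAX}^2)$, where $\nu$ is the number of distinct coefficients of the fractional variables (Theorem 4). It improves the bound of [16] by a factor of at least $n^{3/2}$, and it is linear in $n$ when $n\ge a_{MAX}^{7/2}$.

In Section 3 we turn to the factor $a_{MAX}^2$. An algorithm with exponent $2-\delta$, even one that only tests membership in the CG closure, would give an exponential saving for weighted Max-$k$-SAT that does not depend on $k$ (Theorem 6). This is a reduction, not an unconditional lower bound.

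## 2 Chvátal-Gomory Cuts from Shared Tables

Let $a_1,\dots,a_n,b$ be integers with $0<a_j\le b$, and let $KP=\{x\in[0,1]^n: ax\le b\}$. The rank-1 CG inequalities are

$$\sum_{j=1}^n\lfloor u_0a_j+u_j\rfloor x_j\le\Big\lfloor u_0b+\sum_{j=1}^n u_j\Big\rfloor,\qquad u_0,u_1,\dots,u_n\ge0, \tag{1}$$

and $KP^1$ is the set of points of $KP$ that satisfy all of them. Fix a rational point $\bar x\in KP$. Let $z^*$ be the supremum, over all multipliers, of the left side of (1) at $\bar x$ minus the right side. Then $z^*\ge0$, with equality exactly when $\bar x\in KP^1$.

Let $J=\{j:0<\bar x_j<1\}$. We assume $J\ne\emptyset$, since otherwise $z^*=0$. Let $\mathcal A=\{a_j:j\in J\}$, taken without repetitions, and put

$$\nu=|\mathcal A|,\qquad a_{MAX}=\max\mathcal A,\qquad A_1=\sum_{q\in\mathcal A}q,\qquad A_2=\Big(\sum_{q\in\mathcal A}q^2\Big)^{1/2}.$$

Note that $\nu\le a_{MAX}\le A_2\le A_1$. As in [16], we count arithmetic operations and comparisons. We write $\{t\}=t-\lfloor t\rfloor$, $t^+=\max\{t,0\}$, and $y(I)=\sum_{j\in I}y_j$.

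Replacing $x_j$ by $1-x_j$ for some set of indices turns $(a,b,\bar x)$ into a *signed form* $(c,\beta,y)$. Here $c_j=\pm a_j$, $\beta\in\mathbb Z$, $y\in[0,1]^n$, and the slack $\sigma=\beta-cy$ is nonnegative. For $u\ge0$ and $\pi\in\mathbb Z^n$, define

$$h(u,\pi)=u\beta+\sum_j(\pi_j-uc_j)^+,\qquad z(u,\pi)=\pi y-\lfloor h(u,\pi)\rfloor .$$

The *loss* of variable $j$ is

$$\lambda_j=(1-y_j)(\pi_j-uc_j)^++y_j(uc_j-\pi_j)^+\ge0.$$

Expanding the definitions gives the usual expression of the violation through slacks (cf. [7, 10]):

$$h(u,\pi)-\pi y=u\sigma+\sum_j\lambda_j,\qquad z(u,\pi)=\{h(u,\pi)\}-u\sigma-\sum_j\lambda_j. \tag{2}$$

In particular, $z(u,\pi)>0$ requires the total loss to be less than one.

Let $J(u)=\{j:y_j>0,\ uc_j\notin\mathbb Z\}$ and $g_j=\lceil uc_j\rceil-uc_j$. A set $I\subseteq J(u)$ determines the vector with $\pi_j=\lceil uc_j\rceil$ for $j\in I$ and $\pi_j=\lfloor uc_j\rfloor$ otherwise. Its value is

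$$z(u,I)=\Phi(u)+y(I)-\lfloor u\beta+g(I)\rfloor,\qquad\text{where }\Phi(u)=\sum_j\lfloor uc_j\rfloor y_j. \tag{3}$$

The next statement is essentially Proposition 1 and Theorem 2 of [16]; see also [15, 18]. We prove it because we need it for signed forms.

**Proposition 1.** *The following hold for every signed form.*

*(i) We have $z^*=\sup z(u,\pi)$. From $(u,\pi)$ one obtains, in $O(n)$ operations, an inequality (1) with violation at least $z(u,\pi)$.*

*(ii) For every $(u,\pi)$ there is $I\subseteq J(u)$ with $z(u,I)\ge z(u,\pi)$.*

*(iii) If $z^*>0$, then $z^*=z(u,I)$ for some $u=p/|c_j|$ and $I\subseteq J(u)$, where $y_j>0$ and $p\in\{1,\dots,|c_j|-1\}$.*

*Proof.* (i) Complementing variable $j$ and changing the sign of $\pi_j$ shifts $\pi y$ and $h(u,\pi)$ by the same integer. So we may assume $(c,\beta,y)=(a,b,\bar x)$. Given multipliers, put $\pi_j=\lfloor u_0a_j+u_j\rfloor$. Then $(\pi_j-u_0a_j)^+\le u_j$, so $z(u_0,\pi)$ is at least the violation of (1). Conversely, given $(u,\pi)$, put $u_0=u$ and $u_j=(\pi_j-ua_j)^+$. Then the coefficients of (1) are at least $\pi_j$, and its right side is $\lfloor h(u,\pi)\rfloor$.

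(ii) If $\pi_j<\lfloor uc_j\rfloor$, raising $\pi_j$ by one leaves $h$ unchanged. If $\pi_j\ge uc_j+1$, lowering it by one decreases $h$ by one and $\pi y$ by at most one. If $y_j=0$, setting $\pi_j=\lfloor uc_j\rfloor$ leaves $\pi y$ unchanged and does not increase $h$. None of these changes decreases $z$, and they lead to a vector of the required form.

(iii) Let $z(u,\pi)>0$. The components $\pi_j$ with $y_j=0$ do not affect $\pi y$, and for any multiplier they can be reset to contribute nothing to $h$. We may therefore replace $u$ by a minimizer, over $v\ge0$, of

$$v\beta+\sum_{j:\,y_j>0}(\pi_j-vc_j)^+.$$

This function is piecewise linear and, by (2), at least $\pi y$. Hence it has a minimizer that is zero or of the form $\pi_j/c_j$ with $y_j>0$. Next, replacing $(u,\pi)$ by $(\{u\},\pi-\lfloor u\rfloor c)$ increases $z$ by $\lfloor u\rfloor\sigma\ge0$. The new multiplier is not zero, because $h(0,\pi)$ is an integer and (2) would give $z\le0$. Now apply (ii). Only finitely many pairs $(u,I)$ have the stated form, so the supremum is attained. □

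For the rest of this section we complement exactly the variables with $\bar x_j>1/2$. Then $y_j\le1/2$ for all $j$, and $y_j>0$ exactly for $j\in J$. A *candidate* is a fraction $u=p/q$ with $q\in\mathcal A$ and $p\in\{1,\dots,q-1\}$. There are fewer than $A_1$ such pairs $(p,q)$.

**Lemma 2.** *If $u=p/q$ is a candidate and $z(u,I)>0$, then $g(I)<2$ and $|I|<2q$.*

*Proof.* Each $j\in I$ has loss $(1-y_j)g_j\ge g_j/2$, so (2) gives $g(I)<2$. Each of these $g_j$ is at least $1/q$. □

We now group equal coefficients. From here to the end of the section, $c$ denotes a single coefficient, and the *class* $c$ is the nonempty set $J_c=\{j\in J:c_j=c\}$. There are at most $2\nu$ classes, and $\sum_c|c|\le2A_1$. For $0\le k\le\min\{|J_c|,2a_{MAX}\}$, let $Y_c(k)$ be the sum of the $k$ largest values $y_j$ in $J_c$. This sequence is concave. Write $g_c(u)=\lceil uc\rceil-uc$.

By (3) and Lemma 2, a best violated cut for a candidate $u$ is obtained by putting in $I$ the $k_c$ largest members of each class, for suitable *counts* $k_c$ in the above range. The counts are *admissible* for $u$ if $k_c=0$ whenever $uc\in\mathbb Z$. For admissible counts, (3) becomes

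$$z(u,k)=\Phi(u)-u\beta+\sum_c\big(Y_c(k_c)-k_cg_c(u)\big)+\Big\{u\beta+\sum_ck_cg_c(u)\Big\}. \tag{4}$$

We use one known subroutine. Let $T$ be a table indexed by $L$ consecutive integers, with value $-\infty$ outside this range. Let $w\ne0$ be an integer, and let $\phi$ be a concave sequence whose terms are available in constant time. To *update* $T$ with step $w$ and gain $\phi$ is to replace it, on the same range, by

$$T'(s)=\max_{k\ge0}\big(T(s-kw)+\phi(k)\big).$$

An update takes $O(L)$ operations, including the computation of maximizers. Indeed, the $(\max,+)$-convolution of an arbitrary sequence with a concave one takes linear time [4, Lemma 3.2], by the matrix searching algorithm of [2]; see also [14]. One applies this to each residue class modulo $|w|$, truncating $\phi$ to the length of that class. Entries equal to $-\infty$ are simulated by a sufficiently negative number.

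We can now define the shared tables. Let $H=\lceil\log_2A_2\rceil$. For $0\le d\le H$ and $\ell=2^{-d}$, the *cells* of depth $d$ are the intervals $U=[i\ell,(i+1)\ell)$ contained in $[0,1)$. They form a binary tree. Put

$$U^+=[(i-1)\ell,(i+2)\ell].$$

A class $c$ is *near* $U$ if $U^+$ contains an integer multiple of $1/|c|$, and *far* from $U$ otherwise. All classes are near the root, and a class far from a cell is far from its children. If $c$ is far from $U$, then $uc\notin\mathbb Z$ for all $u\in U$, and $\lceil uc\rceil$ has a constant value $\pi_c(U)$ on $U$.

A cell $U$ of depth $d$ receives a table $T_U$ indexed by the integers $s$ with $|s|\le2^{d+1}$. At the root, $T_U(0)=0$ and the other entries are $-\infty$. At any other cell, we copy the table of the parent and pad it with $-\infty$. Then, for each class $c$ that is near the parent and far from $U$, we update the table with step $c$ and gain $Y_c(k)-k\pi_c(U)$.

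Passing tables down a tree of intervals is a standard device for offline dynamic problems. It is efficient here because the index $s$ does not depend on the multiplier, and because Lemma 2 bounds its range.

**Lemma 3.** *Let $U$ be a cell of depth $d$. For counts $k$, put*

$$s_U(k)=\sum_{c\text{ far from }U}k_cc,\qquad V_U(k)=\sum_{c\text{ far from }U}\big(Y_c(k_c)-k_c\pi_c(U)\big).$$

*(i) Every finite entry $T_U(s)$ equals $V_U(k)$ for some counts with $s_U(k)=s$.*

*(ii) If $\sum_ck_cg_c(u)<2$ for some $u\in U$, then $|s_U(k)|\le2^{d+1}$ and $T_U(s_U(k))\ge V_U(k)$.*

*(iii) The tables of all cells are computed in $O(A_1A_2)$ operations.*

*Proof.* (i) On the path from the root to $U$, each class far from $U$ is used in exactly one update, and no other class is used. The value $\pi_c$ in that update equals $\pi_c(U)$.

(ii) Let $U'$ be a cell of depth $d'$ on this path, and let $c$ be far from $U'$. The point $\lceil uc\rceil/c$ is a multiple of $1/|c|$ at distance $g_c(u)/|c|$ from $u$. It lies outside $(U')^+$, so $g_c(u)\ge2^{-d'}|c|$. Therefore

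$$\sum_{c\text{ far from }U'}k_c|c|\le2^{d'}\sum_ck_cg_c(u)<2^{d'+1}.$$

Thus every partial sum of the terms $k_cc$ that arises at $U'$ lies in the range of $T_{U'}$. The claim follows by induction over the updates.

(iii) Every interval $U^+$ lies in $[-1,2]$, which contains at most $4|c|$ multiples of $1/|c|$. Each multiple belongs to $U^+$ for at most four cells of a given depth. So $c$ is near at most $16|c|$ cells of each depth, and it is used in at most $32|c|$ updates at each depth. The updates at depth $d$ therefore cost $O(A_12^d)$. Copying the tables costs $O(4^d)$, and testing which classes are near costs $O(\nu2^d)$. Summing over $d\le H$ and using $2^H<2A_2\le2A_1$ proves the bound. □

It remains to finish the computation for each candidate $u=p/q$. Let $U$ be the cell of depth $H$ containing $u$. A class $c$ is *active* for $u$ if it is near $U$ and $uc\notin\mathbb Z$.

By (4), the last term of the violation depends only on a residue modulo $q$, as in Gomory's group problem [11]. We therefore fold $T_U$ into a table $R$ indexed by $0,\dots,3q-1$:

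$$R(w)=\max\{T_U(s)+us:\ -ps\equiv w \pmod q\}\quad\text{for }0\le w<q, \tag{5}$$

and $R(w)=-\infty$ for $w\ge q$. For each active class $c$, we update $R$ with the positive integer step $qg_c(u)$ and gain $Y_c(k)-kg_c(u)$. Finally we compute

$$Z(p,q)=\Phi(u)-u\beta+\max_w\big(R(w)+\{u\beta+w/q\}\big). \tag{6}$$

The whole procedure is Algorithm 1.

**Algorithm 1** Separation with shared tables

**Require:** $a$, $b$ and $\bar x\in KP$
**Ensure:** $z^*$ and multipliers attaining it

1. Complement the variables with $\bar x_j>1/2$. Form the classes and the sequences $Y_c$.
2. Compute $T_U$ for all cells, from the root down.
3. For each candidate $p/q$, build $R$ by (5), update it with the active classes, and evaluate (6).
4. If no value $Z(p,q)$ is positive, return $z^*=0$ and zero multipliers.
5. Otherwise, trace back the counts for the largest $Z(p,q)$ and convert them to multipliers by Proposition 1(i).

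**Theorem 4.** *For every rational $\bar x\in KP$, Algorithm 1 finds a maximally violated rank-1 CG inequality, or determines that $\bar x\in KP^1$. It uses*

$$O(n+A_1A_2)\subseteq O\big(n+\nu^{3/2}a_{MAX}^2\big)$$

*operations. In particular, its complexity is both $O(n^{3/2}a_{MAX}^2)$ and $O(n+a_{MAX}^{7/2})$.*

*Proof.* We first prove correctness. Fix a candidate $u=p/q$ and its cell $U$ of depth $H$. With sums over the classes far from $U$, we have

$$V_U(k)+us_U(k)=\sum\big(Y_c(k_c)-k_cg_c(u)\big),\qquad -ps_U(k)\equiv q\sum k_cg_c(u)\pmod q.$$

The far and active classes together are exactly the classes with $uc\notin\mathbb Z$. By Lemma 3(i), every finite entry $R(w)$ of the final table therefore equals $\sum_c(Y_c(k_c)-k_cg_c(u))$ for some admissible counts with $q\sum_ck_cg_c(u)\equiv w\pmod q$. Comparing (4) with (6) shows that $Z(p,q)=z(u,k)$ for some admissible $k$. Hence $Z(p,q)\le z^*$.

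Suppose $z^*>0$. By Proposition 1(iii) and Lemma 2, there are a candidate $u=p/q$ and admissible counts $k$ with $z(u,k)=z^*$ and $\sum_ck_cg_c(u)<2$. By Lemma 3(ii), after (5) the entry of $R$ at the index $-ps_U(k)\bmod q$ is at least $V_U(k)+us_U(k)$. The counts of the active classes increase this index by less than $2q$ in total, so it stays in range. Thus $Z(p,q)\ge z^*$.

We now count operations. In Step 1, the classes and their totals $y(J_c)$ are formed by bucketing in $O(n+a_{MAX})$ operations. We extract the at most $2a_{MAX}$ largest values of each class by linear-time selection [5], and sort them in $O(\nu a_{MAX}\log(2a_{MAX}))$ operations overall. This is $O(A_1A_2)$, because $A_2\ge a_{MAX}$ and

$$A_1\ge\max\{a_{MAX},\nu^2/2\}\ge\nu\sqrt{a_{MAX}/2}.$$

Step 2 is covered by Lemma 3(iii).

In Step 3, everything except the updates costs $O(2^H+q+\nu)=O(A_2)$ per candidate, hence $O(A_1A_2)$ in total. To count the updates, fix $q$ and $c$, and put $\gamma=2^{1-H}|c|$. If $c$ is active for $p/q$, then $pc/q$ is not an integer but lies within $\gamma$ of one.

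Let $e=\gcd(q,|c|)$. As $p$ runs through $0,\dots,q-1$, the value $\{pc/q\}$ takes each multiple of $e/q$ in $[0,1)$ exactly $e$ times. At most $2\gamma q/e$ of the nonzero multiples lie within $\gamma$ of an integer. So $c$ is active for at most $2\gamma q\le4|c|q/A_2$ values of $p$. Each of these updates costs $O(q)$, and their total cost is

$$O\Big(\sum_{q\in\mathcal A}\sum_c\frac{|c|\,q^2}{A_2}\Big)=O(A_1A_2).$$

For Step 5, we repeat the computation for the best candidate, along its path in the tree, and store the maximizers. This involves at most $2\nu$ updates and costs $O(\nu A_2)$. Writing the multipliers costs $O(n)$.

The remaining bounds follow from $A_1\le\nu a_{MAX}$, $A_2\le\sqrt\nu\,a_{MAX}$ and $\nu\le\min\{n,a_{MAX}\}$. □

## 3 The Exponent of the Largest Coefficient

One factor $a_{MAX}$ in Theorem 4 comes from the number of multipliers, and the other from the length of the tables. We show that each of the two can encode half of the variables of a Boolean formula.

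We use an intermediate problem, which we call *gated knapsack*. An instance consists of a positive integer $M$, a rational threshold $V\ge0$, and a nonempty finite set $E$ of items. Each item $e$ has

- a rational size $\theta_e\in(0,1)$ whose reduced denominator $m_e$ divides $M$;
- a residue $r_e$ coprime to $m_e$;
- a rational profit $v_e>0$.

An integer $p$ *opens* $e$ if $p\equiv r_e\pmod{m_e}$. A *solution* is an integer $p$ together with a set $F$ of items opened by $p$ such that $\theta(F)<1$ and $v(F)>V$.

**Lemma 5.** *Take a gated knapsack instance and an integer $G\ge\max\{8,2\max_em_e\}$ coprime to $M$. In time polynomial in $G$ and the encoding length, one can construct a knapsack inequality with $O(G+|E|)$ variables and coefficients at most $GM$, and a point $\bar x\in KP$, such that $\bar x\notin KP^1$ if and only if the instance has a solution.*

*Proof.* Replacing $V$ by $\min\{V,v(E)\}$ and scaling, we may assume $V\le v(E)\le1/8$. Put

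$$Q=GM,\qquad\tau=v(E)-V,\qquad\zeta=\tfrac13\big(1-\tfrac1G-\tau\big)\in\big[\tfrac14,\tfrac13\big).$$

For each item, choose $\rho_e$ with $\rho_e\equiv1\pmod G$ and $\rho_er_e\equiv1\pmod{m_e}$. Let $c_e$ be the remainder of $-\rho_e\theta_eM$ modulo $Q$. It is nonzero because $\rho_e\theta_e$ is not an integer.

Consider the signed form with $\beta=Q-M$ and the following variables.

| Type | Variables | Coefficient | Value $y_j$ |
|---|---|---|---|
| A | $3G$ variables | $M$ | $\zeta$ |
| B | a pair $e^+,e^-$ for each $e\in E$ | $c_e,\ -c_e$ | $v_e$ |
| C | one variable | $Q$ | $\tau$ |
| D | $K=3G+2\lvert E\rvert+11$ pairs | $Q,\ -Q$ | $1/2$ |

We have $cy=3Q\zeta+Q\tau=\beta$, so $\sigma=0$. Complementing the variables with negative coefficients gives a knapsack inequality with $0<a_j\le Q\le b$, and a point $\bar x\in KP$.

We first restrict the multiplier. Suppose $z(u,\pi)>0$, and let $p$ be an integer nearest to $uQ$. A variable of type D with $\pi_j\ne pc_j/Q$ has loss at least $1/4$, so there are at most three such variables. We can thus choose $K-3$ pairs of type D whose components of $\pi$ are $p$ and $-p$. Each of these pairs contributes $|uQ-p|$ to $h(u,\pi)$ and nothing to $h(p/Q,\pi)$. The remaining terms of $h$, including $u\beta$, number $3G+2|E|+8=K-3$, and each is $Q$-Lipschitz in $u$. Hence $h(p/Q,\pi)\le h(u,\pi)$.

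By Proposition 1, it follows that $z^*>0$ if and only if $z(u,I)>0$ for some $u=p/Q$ with integer $p\ge0$ and some $I\subseteq J(u)$. For such $u$, the variables of types C and D are not in $J(u)$, and $\{u\beta\}=\{-p/G\}$. Since $\sigma=0$, (3) reads

$$z(u,I)=\{u\beta\}-\sum_jy_j\{uc_j\}+y(I)-\lfloor\{u\beta\}+g(I)\rfloor. \tag{7}$$

We distinguish three cases.

(i) Let $p\not\equiv0,1\pmod G$. Then $f=\{uM\}$ lies in $[2/G,1-1/G]$. Each variable of type A has loss at least $\min\{\zeta f,(1-\zeta)(1-f)\}\ge1/(2G)$. The total loss exceeds one, so $z(u,I)<0$.

(ii) Let $p\equiv0\pmod G$. Then $I$ contains only variables of type B, and

$$z(u,I)=y(I)-\sum_{e:\,uc_e\notin\mathbb Z}v_e-\lfloor g(I)\rfloor .$$

If $g(I)\ge1$, this is negative, since $y(I)\le1/4$. Otherwise $I$ contains at most one variable of each pair, because $g_{e^+}+g_{e^-}=1$ when $uc_e\notin\mathbb Z$. Again $z(u,I)\le0$.

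(iii) Let $p\equiv1\pmod G$. A variable of type A that lies in $I$ has loss $(1-\zeta)(1-1/G)>1/2$. The other variables of type A have total loss at least $(3G-1)\zeta/G>1/2$. So we need only consider sets $I$ of variables of type B.

Write $p\rho_e=1+Gs_e$ with $s_e\in\mathbb Z$. Then

$$-uc_e\equiv\theta_e/G+s_e\theta_e\pmod1.$$

The number $s_e\theta_e$ is an integer exactly when $m_e$ divides $s_e$, that is, when $p$ opens $e$. Otherwise $\{s_e\theta_e\}$ lies in $[1/m_e,1-1/m_e]\subseteq[2/G,1-2/G]$. Consequently $g_{e^+}=\theta_e/G$ if $p$ opens $e$, and $g_{e^+}>1/G$ if it does not. In both situations $uc_e\notin\mathbb Z$ and $g_{e^-}=1-g_{e^+}>1/G$.

The first two terms of (7) now add up to $1-1/G-3\zeta-v(E)=-V$. Thus

$$z(u,I)=y(I)-V-\lfloor1-1/G+g(I)\rfloor .$$

As $y(I)\le1/4$, this is positive exactly when $g(I)<1/G$ and $y(I)>V$. Equivalently, $I=\{e^+:e\in F\}$ for a solution $(p,F)$.

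Finally, by the Chinese remainder theorem, the integer $p$ of any solution can be made nonnegative and congruent to $1$ modulo $G$ without changing it modulo $M$. So every solution yields a violated cut. □

In *weighted Max-$k$-SAT* we are given clauses with at most $k$ literals on $N$ Boolean variables, nonnegative integer weights in binary, and an integer $W$. The question is whether some assignment satisfies clauses of total weight at least $W$.

The encoding below, with one group of items for each block of variables and each constraint, follows the Subset Sum reduction of Abboud, Bringmann, Hermelin and Shabtay [1]. A quadratic term in the profits replaces their average-free sets, and the residues carry half of the assignment.

**Theorem 6.** *Let $0<\delta<1$. Suppose that, for $\bar x\in KP$, membership in $KP^1$ can be decided in time $a_{MAX}^{2-\delta}$ times a polynomial in the encoding length. Then, for every fixed $k$, weighted Max-$k$-SAT can be solved in time $2^{(1-\delta/4)N}$ times a polynomial in the encoding length.*

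*Proof.* Assume $k\ge2$, and fix a constant $t\ge k$, to be chosen at the end. Let $\Omega$ be the total weight plus one. We may assume $1\le W<\Omega$.

After adding fewer than $2t$ dummy variables, split the variables into $t$ blocks of equal even size. Identify an assignment of block $i$ with a pair $(\xi_i,\eta_i)\in\{1,\dots,B\}^2$, where $B^t=O(2^{N/2})$. Allocate each clause to one $k$-subset $S\subseteq\{1,\dots,t\}$ that contains all its blocks. Let $\omega_S(\xi_S,\eta_S)$ be the weight of the satisfied clauses allocated to $S$. Each block belongs to $\Delta=\binom{t-1}{k-1}$ such subsets.

By Bertrand's postulate there are distinct primes $P_1,\dots,P_t$ in $(\Delta B,2^t\Delta B]$. Let $\Pi$ be their product. Choose integers $\alpha_i\in[\Delta B,\Delta B+P_i)$ with $\alpha_i\Pi/P_i\equiv-1\pmod{P_i}$. Then

$$\Theta=\frac1\Pi+\sum_i\frac{\alpha_i}{P_i}$$

is an integer, and $\Theta\le2t$.

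There are $\Gamma=t+\binom tk$ groups of items, one for each block $i$ and one for each subset $S$. Number them $\gamma=1,\dots,\Gamma$, and put

$$X=k\Gamma,\qquad w_\gamma=X^\gamma+X^{\Gamma+1},\qquad\Lambda=\Theta+\sum_\gamma w_\gamma,\qquad M=\Lambda\Pi.$$

Since $\Theta<X$, we have $\Lambda<(\Gamma+1)X^{\Gamma+1}$. An item $e$ of group $\gamma$ has size $\theta_e=(w_\gamma+\vartheta_e)/\Lambda$ and an integer *bonus* $\mu_e$, specified as follows.

- **Group of block $i$.** For each $\eta\in\{1,\dots,B\}$, take $\vartheta_e=(\alpha_i-\Delta\eta)/P_i$. Create one item for each residue $r_e$ modulo $m_e$ that is coprime to $m_e$. Its bonus is $\Omega\Delta\eta^2$.
- **Group of subset $S$.** For each $\eta_S\in\{1,\dots,B\}^S$, take $\vartheta_e=\sum_{i\in S}\eta_i/P_i$. Since $0<\eta_i<P_i$, each $P_i$ with $i\in S$ divides $m_e$. Create one item for each residue $r_e$ modulo $m_e$ that is coprime to $m_e$ and satisfies $\xi_i:=r_e\bmod P_i\le B$ for all $i\in S$. Its bonus is $\omega_S(\xi_S,\eta_S)-\Omega\sum_{i\in S}\eta_i^2$.

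For every item, $0\le\vartheta_e<k$ and $0<\theta_e<1$, and $m_e$ divides $M$. Also $|\mu_e|\le\bar\mu:=\Omega(\Delta+k)B^2$. Set

$$\varepsilon=\frac1{2M\Gamma\bar\mu},\qquad v_e=\theta_e+\varepsilon\mu_e>0,\qquad V=1-\frac1M+\varepsilon(W-1).$$

Suppose first that an assignment $(\xi,\eta)$ has weight at least $W$. Choose $p$ coprime to $M$ with $p\equiv\xi_i\pmod{P_i}$ for all $i$. From each group take the item given by $\eta$ with residue $p\bmod m_e$. The resulting set $F$ has $\vartheta(F)=\sum_i\alpha_i/P_i$, so $\theta(F)=1-1/M$. Moreover $\mu(F)\ge W$. Thus $(p,F)$ is a solution.

Conversely, let $(p,F)$ be a solution. From $\theta(F)<1$ and the bound on $\Lambda$ we get $|F|\le\Gamma$, so $\varepsilon\mu(F)\le1/(2M)$. Since $\theta(F)$ is a multiple of $1/M$, the inequality $v(F)>V$ forces $\theta(F)=1-1/M$, and then $\mu(F)\ge W$. Multiplying the equation by $\Lambda$, and writing $\gamma(e)$ for the group of $e$, gives

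$$\sum_{e\in F}w_{\gamma(e)}+\vartheta(F)=\sum_\gamma w_\gamma+\sum_i\frac{\alpha_i}{P_i}.$$

On each side, the first term is a multiple of $X$ and the second lies in $[0,X)$. So the corresponding terms are equal. As $|F|<X$, uniqueness of base-$X$ expansions shows that $F$ has exactly one item from each group.

Let $\eta_i$ be the value chosen in the group of block $i$, and let $\eta_i^S$ be the value chosen for $i$ in the group of $S$. Equality of the second terms gives

$$\sum_i\frac1{P_i}\Big(\sum_{S\ni i}\eta_i^S-\Delta\eta_i\Big)=0.$$

The $i$-th bracket is therefore divisible by $P_i$. Its absolute value is less than $P_i$, so it vanishes. It follows that

$$\mu(F)=\sum_S\omega_S-\Omega\sum_i\sum_{S\ni i}(\eta_i^S-\eta_i)^2,$$

where $\omega_S$ is evaluated at the item chosen for $S$. Since $\sum_S\omega_S<\Omega$ and $\mu(F)\ge1$, we have $\eta_i^S=\eta_i$ throughout. All items of $F$ are opened by $p$, so they also agree on $\xi_i=p\bmod P_i$. Hence $(\xi,\eta)$ is an assignment of weight $\mu(F)\ge W$.

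It remains to bound the running time. For fixed $k$ and $t$ we have $\Lambda=O(1)$, $M=O(B^t)$ and $|E|=O(B^{2k})$. Every $m_e$ and every prime factor of $M$ is at most $m=\Lambda(\max_iP_i)^k=O(B^k)$. Apply Lemma 5 with a prime $G\in(2m,4m]$. This gives $a_{MAX}=O(B^{t+k})$.

Up to a polynomial in the length of the formula, constructing the instance and testing membership takes time

$$B^{(2-\delta)t+Ck}=O\big(2^{(1-\delta/2+Ck/(2t))N}\big),$$

where $C$ depends only on the degree of the polynomial in the hypothesis. Choosing $t\ge2Ck/\delta$ completes the proof. □

We reduce from Max-$k$-SAT rather than $k$-SAT because the Exponential Time Hypothesis has recently been refuted; see [17] for an account. For Max-$k$-SAT, Alman, Li, Pant, Pratt and Williams [3] obtain time $2^{(1-\delta_k)N}$, up to a polynomial factor, with $\delta_k>0$ depending on $k$. We know of no algorithm whose saving is independent of $k$.

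## 4 Concluding remarks

We have shown that a maximally violated rank-1 CG cut of a binary knapsack set can be found in $O(n+\nu^{3/2}a_{MAX}^2)$ operations. After a linear pass over the variables, this amounts to $O(\sqrt\nu\,a_{MAX})$ operations per candidate multiplier. By Theorem 6, lowering the exponent of $a_{MAX}$ would give a saving for weighted Max-$k$-SAT that is uniform in $k$.

Two questions remain open. The first is whether the factor $\nu^{3/2}$ can be reduced or removed. The second concerns practical performance, since our results are worst-case bounds and we report no experiments. The cuts in the reduction have very small violation, so Theorem 6 says nothing about separation with a fixed tolerance.

## References

[1] Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proceedings of SODA* (2019).

[2] Aggarwal, A., Klawe, M. M., Moran, S., Shor, P., and Wilber, R. Geometric applications of a matrix-searching algorithm. *Algorithmica 2* (1987), 195–208.

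[3] Alman, J., Li, B., Pant, N., Pratt, K., and Williams, R. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.

[4] Axiotis, K., and Tzamos, C. Capacitated dynamic programming: Faster knapsack and graph algorithms. arXiv:1802.06440, 2018.

[5] Blum, M., Floyd, R. W., Pratt, V. R., Rivest, R. L., and Tarjan, R. E. Time bounds for selection. *Journal of Computer and System Sciences 7*, 4 (1973), 448–461.

[6] Bringmann, K. Knapsack with small items in near-quadratic time. In *Proceedings of STOC* (2024).

[7] Caprara, A., and Fischetti, M. {0, 1/2}-Chvátal-Gomory cuts. *Mathematical Programming 74* (1996), 221–235.

[8] Chvátal, V. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics 4*, 4 (1973), 305–337.

[9] Eisenbrand, F. On the membership problem for the elementary closure of a polyhedron. *Combinatorica 19* (1999), 297–300.

[10] Fischetti, M., and Lodi, A. Optimizing over the first Chvátal closure. *Mathematical Programming 110*, 1 (2007), 3–20.

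[11] Gomory, R. E. Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications 2* (1969), 451–558.

[12] Jin, C. 0-1 knapsack in nearly quadratic time. In *Proceedings of STOC* (2024), pp. 271–282.

[13] Kaparis, K., and Letchford, A. N. Separation algorithms for 0-1 knapsack polytopes. *Mathematical Programming 124* (2010), 69–91.

[14] Kellerer, H., and Pferschy, U. Improved dynamic programming in connection with an FPTAS for the knapsack problem. *Journal of Combinatorial Optimization 8* (2004), 5–11.

[15] Lee, K.-S. Separation heuristic for the rank-1 Chvátal-Gomory inequalities for the binary knapsack problem. *Journal of Korean Institute of Industrial Engineers 38*, 2 (2012), 74–79.

[16] Maggiorano, G., Gualandi, S., Avella, P., and Mele, M. Enhancing the separation of rank-1 Chvátal-Gomory cuts from knapsack sets. Optimization Online, April 2026.

[17] MIT Hardness Group, Brunner, J., Demaine, E. D., Frei, F., Gomez, T., Hecher, M., Li, J., and Lynch, J. ETH is dead, long live SH. arXiv:2611.02650, 2026.

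[18] Park, K.-C., and Lee, K.-S. On the separation of the rank-1 Chvatal-Gomory inequalities for the fixed-charge 0-1 knapsack problem. *Journal of the Korean Operations Research and Management Science Society 36*, 2 (2011), 43–50.

[19] Seddighin, M., and Seddighin, S. Faster pseudopolynomial time algorithm for knapsack. arXiv:2612.12790, 2026.
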